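# Search Topology Beyond Acyclic Causal Graphs: On the Connection Between Wait-For Graphs and $h^+$

Claude

*Autonomous unpublished manuscript*

## Abstract

Hoffmann (2011) proved that the optimal relaxation heuristic $h^+$ has no local minima if the causal graph is acyclic and all transitions are invertible. He extended this to a polynomial-time test for whole tasks. That test fails in benchmarks with capacity constraints, and extending it to them was a main question left open. We answer this question by replacing the causal graph with a *wait-for graph*. We prove that no reachable state is a local minimum, and we bound the exit distance, under three conditions. First, each goal-relevant operator either passes a syntactic safety test or is an invertible move of one variable, which may take or return one unit of a renewable resource. Second, the wait-for graph of the moves is acyclic. Third, no precondition or goal claims the same resource twice. These conditions follow from Hoffmann's, and they allow cyclic causal graphs. In the encodings we specify, the resulting polynomial-time analysis succeeds in 9 of the 12 benchmark domains that he lists as free of local minima, compared with 4 before.

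## 1. Introduction

Many successful planners are guided by approximations of $h^+$, the length of a shortest plan when delete effects are ignored. Hoffmann (2005) explained much of their success by proving, one domain at a time, that $h^+$ often has no local minima. He later showed that some of these proofs can be obtained by static analysis (Hoffmann, 2011). His *global criterion* (Theorem 4 of that paper) inspects a task and, if successful, certifies that no state is a local minimum. To our knowledge it is still the strongest polynomial-time criterion of this kind.

The criterion needs acyclic dependencies between variables, and even simple capacity constraints destroy this. Loading an object depends on the free capacity, which in turn depends on unloading the object. For Ferry, Gripper, Elevators, and Transport, Hoffmann's guarantees therefore concern one state at a time and need an optimal relaxed plan, which is NP-hard to find in general. He asked whether global analysis can be extended to such cases.

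We show that it can. Table 1 gives the outcome.

| Domain | Hoffmann's global criterion | This paper |
|---|---|---|
| Logistics, Movie | 1 | 1 |
| Miconic-STRIPS | 3 | 1 |
| Simple-TSP | 1 | 0 |
| Ferry, Gripper, Elevators | fails | 1 |
| Transport | fails | road map diameter |
| Tyreworld | fails | a constant |

Table 1: Exit distance bounds certified together with the absence of local minima, for the encodings of Appendix A.5.

Why are these cycles harmless? We read the invertible operators of an optimal relaxed plan as undirected edges. A real execution that stays on these edges never takes $h^+$ above its starting value, whatever the causal graph is. It remains to ask whether the execution can get stuck. That is a question about deadlock, and it leads to our basic result:

> *If every goal-relevant operator is safe or an invertible move, the wait-for graph of the moves is acyclic, and no precondition or goal claims a resource twice, then no reachable state is a local minimum under $h^+$.*

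Resources may have any capacity and may be held in a nested way. A variable holding a resource may serve as a condition or a goal. Safe operators need not be invertible, and they contribute no arcs to the graph.

Section 2 gives the background, Section 3 an example, and Section 4 a synopsis. Sections 5 and 6 present the results for single states and for whole tasks. Section 7 treats the benchmarks, Section 8 discusses related work, and Section 9 concludes. The full proofs are in Appendix A.

## 2. Background

A *task* $(X,s_I,s_G,O)$ has variables $x\in X$ with finite domains $D_x$, an initial state, a goal, and operators. A *fact* is a pair $(x,c)$ with $c\in D_x$. The goal, and the precondition and effect of each operator, are partial assignments, viewed as sets of facts. We assume that $|D_x|>1$ and that no operator has the same fact as precondition and effect. An operator has the *transition* $(c,c')$ on $x$ if it sets $x$ to $c'\ne c$ and its precondition on $x$ is $c$ or undefined.

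In a *relaxed* execution, facts are added and never removed. The length of a shortest relaxed plan for $s$ is $h^+(s)$. Let $0<h^+(s)<\infty$. An *exit* for $s$ is a state reachable from $s$ that has value $h^+(s)$ and a successor of smaller value. The *exit distance* $ed(s)$ is the distance to a nearest exit. The state $s$ is a *local minimum* if no path along which $h^+$ is non-increasing leads to an exit.

A *descent of cost $k$* from $s$ is a path on which $h^+$ never exceeds $h^+(s)$, and whose last state has a smaller value and is reachable from $s$ in at most $k$ steps, possibly by another path. Since $h^+$ falls by at most 1 per step, such a descent shows that $s$ is not a local minimum and that $ed(s)\le k-1$.

## 3. An Illustrative Example

A ferry with room for one car is at bank $A$. Car 1 is on board, car 2 is at $A$, and both must reach $B$. An optimal relaxed plan sails to $B$, debarks car 1, boards car 2 at $A$, and debarks it at $B$.

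Pair each of these four operators with its inverse, and execute any sequence of the eight. From the state reached, a relaxed execution can undo the sequence and then follow the old relaxed plan. It needs only one operator of each pair, because the second adds nothing that the first did not require. So $h^+$ stays at most 4.

The eight operators also suffice to reach the goal. Car 2 waits for the free slot. Freeing the slot waits for the ferry to be at $B$. The ferry waits for nothing. Freeing the slot also requires car 1 to be on board, and this closes a cycle in the causal graph. But nobody has to wait for that fact: if car 1 occupies the slot, it is on board already.

## 4. Synopsis of Technical Results

The results come in two parts.

(A) Section 5 considers a state and an optimal relaxed plan that begins with invertible moves. Theorem 1 gives conditions under which these moves lead to an exit.

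(B) Section 6 gives conditions on the task alone. Theorem 2, our main result, shows that they exclude local minima in all reachable states. Theorem 3 shows that they hold whenever Hoffmann's global criterion does.

The proofs do not use Hoffmann's theorems. This matters because his local criterion (his Theorem 2), as printed, has a counterexample. We give it in Example 1, Appendix A.4.

## 5. Analyzing Optimal Relaxed Plans

We first identify the variables that count free capacity.

**Definition 1.** A *resource system* is a set $R\subseteq X$ of *resources* $r$, each with domain $\{0,\dots,m_r\}$ and a set $H_r$ of facts on variables outside $R$. These facts are said to *hold* $r$. For each $r$ we require:

1. $K_r:=s_I(r)+|s_I\cap H_r|\le m_r$.
2. Each operator is of one of three kinds.
   - It *acquires* $r$ through $x$: it has a precondition on $x$, its transition on $x$ enters $H_r$, and it requires some level $k$ of $r$ and sets $k-1$.
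   - It *releases* $r$ through $x$: it has a precondition on $x$, its transition on $x$ leaves $H_r$, and it requires some level $k$ and sets $k+1$. If $m_r=1$, the precondition $r=0$ may be omitted.
   - It does not affect $r$.

   Apart from the one transition just named, no transition of the operator enters or leaves $H_r$.
3. If $m_r>1$, every acquiring operator has copies for all levels $k=1,\dots,m_r$, and every releasing operator for all $k=0,\dots,m_r-1$.
4. The goal, and operators not affecting $r$, mention $r$ only if $m_r=1$ and only by requiring $r=1$. We say that they *test* $r$.

The empty set is always a resource system. A state $s$ is *consistent* if $s(r)+|s\cap H_r|=K_r$ for all $r$.

The exact levels can be forgotten. In a state, replace the value of $r$ by a fact $\mathit{free}(r)$ that is true iff $s(r)\ge1$. The *action* of an operator drops all facts on $R$. It requires $\mathit{free}(r)$ if the operator acquires or tests $r$, and adds $\mathit{free}(r)$ if the operator releases $r$. Goal tests are translated in the same way. Lemma 1 in Appendix A.1 shows that reachable states are consistent, and that on consistent states this translation preserves applicability and $h^+$. From now on we work with actions.

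The *needed* facts form the least set $N$ that contains the goal and the precondition of every action with an effect in $N$. Those actions are *needed* too. Optimal relaxed plans contain only needed actions. A variable outside $R$ is a *token* if it has at least two needed values, and a *flag* otherwise.

**Definition 2.** An action $a$ is a *step on the token $x$* if:

- $x$ is the only token it affects;
- it sets each flag it affects to that flag's needed value, if there is one; and
- it acquires or releases at most one resource, and does so through $x$. We say that $a$ *changes* this resource.

Its *condition* $\mathrm{cond}(a)$ is $\mathrm{pre}(a)$ without the fact on $x$, and without $\mathit{free}(r)$ if $a$ acquires $r$.

A needed step $a$ is a *move* if each of its transitions $(c,c')$ on $x$ with $(x,c)\in N$ has an *inverse*: a step $\bar a$ with the transition $(c',c)$ on $x$ and $\mathrm{cond}(\bar a)\subseteq\mathrm{cond}(a)$.

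While a move waits, it ties up its token and the resources that the token holds. The next definition records this.

**Definition 3.** For a move $a$ on $x$, let $B(a)$ consist of $x$ and the resources held at either end of a transition of $a$ on $x$. The *wait-for graph* $W(M)$ of a set $M$ of moves has the tokens and resources as its nodes. Each $a\in M$ on $x$ contributes the following arcs:

1. $(r,x)$ for each resource $r\in B(a)$;
2. $(u,n)$ for each node $u$ mentioned in $\mathrm{cond}(a)$ and each $n\in B(a)$;
3. $(r,n)$ for each $n\in B(a)\setminus\{r\}$, if $a$ changes $r$.

A set of facts is *light* if, for each $r$, it contains at most one member of $H_r\cup\{\mathit{free}(r)\}$.

A move contributes no arc from its token to the resource it changes.

We next describe actions whose execution makes progress. Let $\mathrm{del}(a)$ be the set of needed facts that $a$ can falsify: the needed sources of its transitions, and $\mathit{free}(r)$ for each $r$ it acquires. For needed $a$, the facts $\mathrm{post}(a):=\mathrm{eff}(a)\cup(\mathrm{pre}(a)\setminus\mathrm{del}(a))$ are true after applying $a$. The following notions adapt Hoffmann's conditions on side effects.

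- A set $\Delta$ of facts is *dispensable after $a$* if it contains no goal fact, and every needed action $b\ne a$ with a precondition in $\Delta$ has a *substitute*. This is an action that has all needed effects of $b$ and whose precondition lies in $\mathrm{post}(a)$.
- A variable $y\notin R$ is *terminal* if every needed action with a precondition on $y$ has needed effects only on $y$.
- Let $Y$ be the set of variables other than $x$ that $a$ affects. A *context* assigns to each $y\in Y$ the source of a transition of $a$ on $y$. We call $a$ *repairable at $x$* if it acquires and releases nothing, none of its effects on $Y$ is a goal, and every context $\psi$ has a *repair*. This is an action with precondition in $\mathrm{post}(a)$ that affects only $Y$, acquires and releases nothing, and adds every fact of $\psi$ that is a goal or a precondition of a needed action other than $a$.

**Definition 4.** A needed action $a$ is *safe* if

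(a) $\mathrm{del}(a)$ is dispensable after $a$; or

(b) all needed effects of $a$ are on terminal variables and, for each variable $x$ with such an effect, either the part of $\mathrm{del}(a)$ not on $x$ is dispensable after $a$, or $a$ is repairable at $x$.

Put $\sigma(a)=1$ if $a$ is safe without appeal to repairs, and $\sigma(a)=2$ otherwise.

How long will the exit path be? Let $W(M)$ be acyclic. Consider the undirected graph of the transitions that moves in $M$ have on $x$. Let $\ell_x$ be its diameter if it is a forest, and $|D_x|-1$ otherwise. Throughout, the diameter is the largest finite distance. Let $\ell_{x,r}$ be the number of values of $x$ holding $r$, and let $\eta(x,c)$ be the number of resources held by $(x,c)$. Define

$$
\begin{aligned}
C(q)&=\sum_{(x,c)\in q}(1+\eta(x,c))\,L(x)+\sum_{\mathit{free}(r)\in q}E(r),\\
w^-(a)&=1+C(\mathrm{cond}(a)),\\
w(a)&=w^-(a)+E(r)\ \text{ if $a$ changes $r$, and $w^-(a)$ if it changes no resource},\\
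L(x)&=\ell_x\cdot\max\{w(a): a\in M\text{ on }x\},\\
E(r)&=\max\{\ell_{x,r}\,w_r(a): a\in M\text{ on }x,\ r\in B(a)\}.
\end{aligned}
$$

Here $w_r(a)=w^-(a)$ if $a$ changes $r$, and $w_r(a)=w(a)$ otherwise. Empty maxima are 0. The recursion is well founded because $W(M)$ is acyclic. The values $C(q)$, $L(x)$, and $E(r)$ bound the effort to achieve $q$, to reposition $x$, and to free a unit of $r$.

Call $x$ *unconstrained* if none of its values holds a resource and the operators affecting it mention no other variable. Following Hoffmann, we may then take $L(x)$ to be the diameter of the directed graph of all transitions on $x$.

For a goal fact $g$, let $\gamma(g)$ be:

- $\max\{w(a):a\in M\text{ on }x\}$ if $g=(x,c)$ holds no resource;
- $L(x)$ if $g=(x,c)$ holds some resource;
- $E(r)$ if $g=\mathit{free}(r)$.

Finally, a move on $x$ is *quiet in $s$* if $(x,s(x))$ is needed and all needed flag effects of the move are true in $s$.

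**Theorem 1.** *Let $s$ be consistent with $0<h^+(s)<\infty$, and let $P$ be an optimal relaxed plan for $s$. Let $M$ be a set of moves with light conditions and acyclic $W(M)$. Let $Q$ be a prefix of $P$ consisting of moves from $M$ that are quiet in $s$.*

*(a) If $Q$ is followed in $P$ by a safe action $a$ with light precondition, then $s$ has a descent of cost $C(\mathrm{pre}(a))+\sigma(a)$.*

*(b) If $Q=P$ and the goal is light, then $s$ has a descent of cost $\max_g\gamma(g)$, where $g$ ranges over the goal facts.*

The proof is in Appendix A.2. The moves of $Q$ form a tree on the values of each token, and walking on these trees keeps $h^+$ at most $h^+(s)$. A light set of facts is achieved by working through $W(M)$ in reverse topological order. A token that blocks a resource is pushed aside, and is brought back when the turn of that resource comes.

## 6. Global Analysis

Let $M$ now be the set of needed actions that are not safe. When these are moves and $W(M)$ is acyclic, let $\varphi$ be the number of needed flag facts that they add, and let $\beta$ be the largest of:

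- $C(\mathrm{pre}(a))+\sigma(a)$, for safe $a$;
- $C(\mathrm{pre}(a))+1$, for $a\in M$ with a needed flag effect or without a precondition on its token;
- $\gamma(g)$, for goal facts $g$.

A token is *cargo* if no condition of a move in $M$ mentions it, each of its values holds at most one resource, and its goal value, if any, holds none.

**Theorem 2.** *Let a task with a resource system satisfy the following conditions.*

1. *Every needed action is safe or a move.*
2. *$W(M)$ is acyclic.*
3. *The goal and the preconditions of all needed actions are light.*

*Then no consistent state, and hence no reachable state, is a local minimum. Every consistent $s$ with $0<h^+(s)<\infty$ has*
$$ed(s)\le(\varphi+1)\beta-1 .$$
*If every token with a value holding a resource is cargo, the terms $\gamma(g)$ in $\beta$ may be replaced by $\max_{a\in M}w^-(a)$.*

**Theorem 3.** *A task that satisfies Hoffmann's global criterion satisfies conditions 1–3 of Theorem 2 with $R=\emptyset$.*

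Both proofs are in Appendix A.3. With $R=\emptyset$ all states are consistent, so we recover his conclusion about local minima in full. We do not claim that our exit distance bound is always the smaller of the two.

Given the resource system, the conditions and the bound can be computed in polynomial time. Only repairability needs comment. It suffices to consider contexts that choose a fact requiring repair on every variable where this is possible. An action matches at most one combination of such facts, so we can count the matched combinations.

To find a resource system, consider each variable $r$ whose transitions form an undirected path through $D_r$, and whose operators each affect exactly one other variable. Number its values along the path, in both directions, and proceed as follows.

1. A numbering determines which operators acquire and release $r$. This fixes membership in $H_r$ at both ends of their other transitions.
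2. Propagate membership along the transitions of operators not affecting $r$. Leave undetermined facts out of $H_r$.
3. Check Definition 1. If both numberings pass, keep one with the smaller $H_r$.

Finally, discard passing variables that are affected together with another passing variable. Our *global analysis* checks Theorem 2 for the remaining system and for $R=\emptyset$. It runs in polynomial time and examines no relaxed plan.

## 7. Benchmark Performance Guarantees

**Proposition 1.** *Consider the domains of Table 1, encoded as in Appendix A.5, with at least two loading locations per vehicle. The global analysis succeeds on every such task, and certifies the exit distance bound in the last column of the table.*

For the four transportation domains with capacities, these are the bounds that Hoffmann obtained state by state from optimal relaxed plans. Tyreworld uses more of the theorem. Its three kinds of resources depend on one another, and they are held by conditions and by goals.

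## 8. Related Work

The closest work is that of Hoffmann (2005, 2011). The absence of local minima in the benchmarks above is due to him; our contribution is a general criterion that certifies it. We take from him the idea of replacing an executed operator by its inverse in a relaxed plan, the notion of invertibility, and the recursive form of the length bound. Definition 4 generalizes his self-irrelevant, replaceable, and recoverable side effect deletes.

Constructing plans from acyclicity and reversibility goes back to Jonsson and Bäckström (1995) and Williams and Nayak (1997). Red-black planning uses related conditions to obtain tractable partial relaxations (Katz, Hoffmann, & Domshlak, 2013). Domshlak and Nazarenko (2013) relate causal graphs to the complexity of computing $h^+$. These results do not concern local minima of $h^+$.

Preventing deadlock by ordering resources is classical (Havender, 1968; Coffman, Elphick, & Shoshani, 1971), and we borrow the term "wait-for graph" from that field. Wilhelm, Steinmetz, and Hoffmann (2018) detect resource variables automatically for the purpose of pruning.

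## 9. Conclusion

Causal graph cycles caused by renewable resources or safe operators need not obstruct the analysis of $h^+$. Under the conditions of Theorem 2, it suffices to exclude circular waiting.

The criterion is sufficient, not necessary, and we have not implemented it. We give no guarantee for Grid, Hanoi, or Blocksworld-NoArm, the remaining three of Hoffmann's twelve domains. Grid is a natural next case. Its operator that exchanges two keys moves two tokens at once, which Definition 2 does not allow.

## Appendix A. Technical Details and Proofs

### A.1 Resources

**Lemma 1.** *Let $s$ be consistent. Its successors are consistent. An action is applicable in $s$ iff one of its operators is. The shortest relaxed plans for $s$ in terms of operators and in terms of actions have the same length.*

*Proof.* If a fact holding $r$ is true in $s$, then $s(r)\le K_r-1\le m_r-1$. In particular, an omitted precondition $r=0$ is true whenever the release is applicable. So every operator preserves $s(r)+|s\cap H_r|$. If an action is applicable, then $s(r)\geq 1$ for the resources it acquires or tests, and $s(r)\le m_r-1$ for those it releases. Definition 1(3) supplies an applicable operator. The converse is immediate.

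Now map a relaxed operator plan to its actions. If a level $\ge1$ of $r$ has been reached, the first such level was true in $s$ or was added by a release. So $\mathit{free}(r)$ has been reached too, and the image is a relaxed plan.

Conversely, given a relaxed action plan, choose operators for it one by one, maintaining two invariants:

- if $\mathit{free}(r)$ has been reached, so has a level $\ge1$;
- if a fact of $H_r$ has been reached, so has a level $\le m_r-1$.

Both hold in $s$, and they provide an applicable copy for each action. A release adds a level $\ge1$, which preserves the first invariant. If $s$ contains no fact of $H_r$, the first such fact is added by an acquisition, which adds a level $\le m_r-1$. This preserves the second. ∎

### A.2 Analyzing Optimal Relaxed Plans

Fix $s,P,M,Q$ as in Theorem 1. Let $F$ be the set of needed facts reached by relaxed execution of $Q$ from $s$. The flag facts in $F$ are true in $s$, because $Q$ is quiet.

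A move $a\in Q$ on $x$ defines an *edge* $e=\{c,c'\}$. Here $c'$ is its effect on $x$, and $c$ is its precondition on $x$, or $s(x)$ if it has none. Write $a_e=a$ and $\mathrm{cond}(e)=\mathrm{cond}(a)$.

**Lemma 2.** *The edges on each token $x$ form a tree $T_x$ containing $s(x)$.*

*Proof.* The value $c$ is reached before $a$, so it suffices to show that $c'$ is not. By optimality, $a$ adds a new needed fact, and this is not a flag fact. If it is not $(x,c')$, then it is $\mathit{free}(r)$ and $a$ releases $r$. No earlier move then acquires or releases $r$. So all values of $x$ reached earlier agree with $s(x)$ on whether they hold $r$. As $c$ and $c'$ disagree, $c'$ was not reached earlier. ∎

The fact $(x,c)$ is needed, so $a_e$ has an inverse $\bar a_e$ for $(c,c')$. To *cross* $e$ is to apply $a_e$ or $\bar a_e$ in a state where the token is at the appropriate end of $e$, $\mathrm{cond}(e)$ holds, and $\mathit{free}(r)$ holds if this direction acquires $r$. A *walk* is a sequence of crossings from $s$. On a walk, each token stays in its tree, no needed flag fact is lost, and no flag enters or leaves a set $H_r$.

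**Lemma 3.** *Let a walk end in $t$.*

*(a) There is a relaxed plan for $t$ consisting of at most $|Q|$ actions followed by the part of $P$ after $Q$. In particular, $h^+(t)\le h^+(s)$.*

*(b) If $Q=P$ and the walk can be continued from $t$ to a goal state while avoiding some edge, then $h^+(t)<h^+(s)$.*

*(c) If $\mathit{free}(r)\in F$ is false in $t$, then some token $z$ holds $r$ in $t$ and has a value in $T_z$ that does not hold $r$.*

*Proof.* Associate an *ideal action* with each direction of an edge $e$. It requires the source value, $\mathrm{cond}(e)$, and $\mathit{free}(r)$ if it acquires $r$. It adds the target value, and $\mathit{free}(r)$ if it releases $r$. The real action requires no more and adds no less.

In a relaxed execution of ideal actions, only the first use of an edge adds anything. Indeed, the effects of one direction are preconditions of the other. So such an execution can be *thinned* to at most one action per edge.

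(a) After a crossing, the opposite ideal action is applicable and restores every needed fact that was lost. Starting from $t$, undo the walk in the relaxation and then execute $Q$, using ideal actions throughout. This reaches all of $F$. Thin the sequence, replace the ideal actions by the real ones, and append the rest of $P$.

(b) The flag facts in the goal and in the edge conditions are true in $t$. So the ideal actions of the continuation form a relaxed plan for $t$. Thinning leaves at most $|P|-1$ of them.

(c) Suppose not. Each of the $K_r$ variables holding $r$ in $t$ is then a flag, or a token whose tree values all hold $r$. These variables hold $r$ in $s$ too. So they are exactly the holders in $s$, and $s(r)=0$. The first move of $Q$ that adds $\mathit{free}(r)$ releases $r$ through some token $z$. As in Lemma 2, $s(z)$ holds $r$. Thus $z$ is one of these holders, although $T_z$ has a value not holding $r$. This is a contradiction. ∎

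Number the nodes of $W(M)$ by $1,2,\dots$ so that all arcs point upwards, and identify nodes with their numbers. The *rank* of an edge $e$ on $x$ is $\lambda(e)=\min B(a_e)$. Definition 3 gives:

- (W1) $\mathrm{cond}(e)$ mentions only nodes below $\lambda(e)$.
- (W2) If $e$ changes $r$, then $\lambda(e)=r$.
- (W3) $\lambda(e)\le x$, and each resource $r$ held at an end of $e$ satisfies $\lambda(e)\le r<x$.

If an edge changes $r$, then $\mathit{free}(r)\in F$, since it is a precondition or an effect of $a_e$.

A *request* is a light subset of $F$ with at most one value per variable. Each $\mathrm{cond}(e)$ is a request. We define three procedures that extend a walk.

**Cross$(e)$.** If the crossing acquires $r$, call Free$(r)$. Then call Serve$(\mathrm{cond}(e))$ and cross $e$.

**Free$(r)$.** If $\mathit{free}(r)$ is false, choose $z$ by Lemma 3(c), and a value of $T_z$ not holding $r$. Move $z$ towards that value by calls of Cross, stopping when it has released $r$. We call this an *eviction* of $z$ from $r$.

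**Serve$(q)$.** Create the following jobs and run them in decreasing order of their nodes.

- For $\mathit{free}(r)\in q$, the job at node $r$ calls Free$(r)$.
- Let $(x,c)\in q$, where $x$ is a token and $T_x$ has an edge. Put $n_0=x$, let $n_1>\dots>n_k$ be the resources held by $(x,c)$, and put $n_{k+1}=0$. By (W3), $n_0>n_1$. For $i=0,\dots,k$, the job at $n_i$ moves $x$ towards $c$ by calls of Cross. It stops as soon as all edges between $x$ and $c$ have rank at most $n_{i+1}$.

Since $q$ is light, each node has at most one job.

**Lemma 4.** *Let $n\ge0$. At the end of any walk, the following calls terminate and achieve their purpose:*

- *Cross$(e)$, if $\lambda(e)\le n$ and the token is at an end of $e$;*
- *Free$(r)$, if $r\le n$ and $\mathit{free}(r)\in F$;*
- *Serve$(q)$, which makes $q$ true, if $q$ is a request mentioning only nodes $\le n$.*

*Moreover:*

*(i) These calls cross only edges of rank $\le n$. Apart from the last crossing of the call Cross$(e)$ itself, tokens above $n$ move only by evictions from resources $\le n$.*

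*(ii) Cross$(e)$ does not move its token before that last crossing.*

*(iii) After the job for $(x,c)$ at $n_i$, the rest of Serve$(q)$ crosses no edge of $T_x$ of rank above $n_{i+1}$.*

*Proof.* We use induction on $n$. Requested facts on flags, or on tokens whose trees have no edge, are true throughout. This settles $n=0$. For the inductive step, we treat the new calls in four stages.

*Cross$(e)$, where $\lambda(e)=n$ and nothing is acquired.* By (W1), the induction hypothesis applies to Serve$(\mathrm{cond}(e))$. By (W3), the token is at least $n$ and holds no resource below $n$. By (i) it is not moved, so $e$ can be crossed.

*Free$(n)$.* Each edge of the eviction starts at a value holding $n$. It therefore has rank at most $n$ and does not acquire $n$. By (W2), it is covered by the first stage or by the induction hypothesis. The last crossing makes $\mathit{free}(n)$ true.

*Cross$(e)$, acquiring $n$.* The token is above $n$ and holds no resource $\le n$, so neither preparatory call moves it. The call of Serve crosses only edges of rank below $n$. By (W2), it leaves $\mathit{free}(n)$ true, so $e$ can be crossed.

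*Serve$(q)$.* We go through the jobs in order and maintain the following invariant for each requested $(x,c)$:

> After its job at $n_i$, all edges between the current value of $x$ and $c$ have rank at most $n_{i+1}$.

A job for $(x,c)$ at node $p$ calls Cross only for edges of rank at most $p$. This follows from (W3) if $p=x$, and from the invariant otherwise. So every job succeeds, and its calls satisfy (i) with $p$ in place of $n$.

We check that the invariant persists. Later jobs of $x$ move it towards $c$. Any other later job has a node $p<n_i\le x$. It can move $x$ only by evicting it from a resource $r\le p$. By the invariant and (W2), the current value of $x$ holds the same resources above $n_{i+1}$ as $c$ does. The value $c$ holds none strictly between $n_{i+1}$ and $n_i$. Hence $r\le n_{i+1}$, and the eviction crosses only edges of rank at most $n_{i+1}$. Since $T_x$ is a tree, the invariant is preserved. This also proves (iii).

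For $i=k$, the invariant says that $x$ is at $c$. A requested fact $\mathit{free}(r)$ is true after its job, and stays true by (W2), because later jobs cross only edges of rank below $r$. So $q$ holds at the end. The jobs for facts $(x,c)$ concern tokens $x\le n$, so (i) holds as well. ∎

The recurrences of Section 5 bound the lengths of these calls:

- Cross$(e)$ takes at most $w(a_e)$ steps, and at most $w^-(a_e)$ if it does not begin with an eviction for its own acquisition.
- An eviction of $z$ from $r$ has at most $\ell_{z,r}$ edges, so Free$(r)$ takes at most $E(r)$ steps.
- A job of $x$ follows a simple path and takes at most $L(x)$ steps.
- Hence Serve$(q)$ takes at most $C(q)$ steps.

A job of an unconstrained token changes nothing else. Its end state can also be reached by a shortest path for that token. This justifies using the diameter in the cost of a descent.

**Lemma 5.** *Let $t$ be consistent, and let $P'$ be an optimal relaxed plan for $t$ containing a safe action $a$ that is applicable in $t$. Then $t$ has a descent of cost $\sigma(a)$.*

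*Proof.* Put $a$ first in $P'$, and let $t'$ be the result of applying it. In case (a) of Definition 4, remove $a$ and replace each action having a precondition in $\mathrm{del}(a)$ by its substitute. This gives a shorter relaxed plan for $t'$.

For case (b), call a fact *used* if it is a goal or a precondition in $P'$. We claim that, for terminal $y$:

- (T1) Each value of $y$ is a precondition of at most one action of $P'$.
- (T2) If $a$ adds a used fact on $y$ that is false in $t$, then $(y,t(y))$ is neither a goal nor a precondition of another action of $P'$.

Actions of $P'$ with a precondition on $y$ have needed effects only on $y$. If $y$ has no goal that is false in $t$, they could all be removed. So there are none, and both claims are vacuous. Otherwise, follow first achievers backwards from the goal value through preconditions on $y$. Stop at an action that requires $t(y)$ or has no precondition on $y$. This gives a chain through distinct values. Any other action with a precondition on $y$ could be removed, so there is none. This proves (T1). In (T2), $a$ is the first achiever of a used fact on $y$, so it is on the chain. Being applicable in $t$, it starts the chain. This proves (T2).

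By optimality, $a$ adds a used fact that is false in $t$, on some terminal variable $x$. By (T2), the loss of $t(x)$ does no harm. If the rest of $\mathrm{del}(a)$ is dispensable, we finish as in case (a).

Otherwise $a$ is repairable at $x$. Choose a context $\psi$ as follows, for each $y\in Y$.

- Suppose that some $b_y\in P'$ requires the effect of $a$ on $y$. That effect is needed, so $y$ is terminal, and $b_y$ is unique by (T1). As $a$ has a needed effect on $x\ne y$, it has no precondition on $y$. We may thus let $\psi(y)$ be the effect of $b_y$ on $y$, which is its only needed effect. By (T1) and (T2), neither $t(y)$ nor the effect of $a$ on $y$ is a goal or is required by an action other than $b_y$.
- Otherwise, the effect of $a$ on $y$ is unused. Let $\psi(y)=t(y)$ if $a$ changes $y$ in $t$, and choose any admissible value if it does not.

Apply the repair for $\psi$ to $t'$, obtaining $t''$. Remove $a$ and all $b_y$ from $P'$. Every fact that $t$, $a$, or some $b_y$ supplied to the goal or to the remaining actions is true in $t''$. Hence $h^+(t'')<h^+(t)$, and $h^+(t')\le1+h^+(t'')\le h^+(t)$. ∎

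*Proof of Theorem 1.* (a) The set $\mathrm{pre}(a)$ is a request. Call Serve on it, reaching $t$. By Lemma 3(a), $h^+$ never exceeds $h^+(s)$ on the way. If $h^+(t)<h^+(s)$, we are done. Otherwise the relaxed plan of Lemma 3(a) is optimal for $t$ and contains $a$, so Lemma 5 applies.

(b) Call Serve on the goal. This gives a walk to a goal state. Consider its first job that crosses an edge.

Suppose this is the job for $(x,c)$ at $n_i$. It crosses an edge of rank above $n_{i+1}$. By Lemma 4(ii) and (iii), that edge is never crossed again. If $(x,c)$ holds no resource, then $n_{i+1}=0$, and the first edge of $x$ already qualifies.

Suppose instead that the job is Free$(r)$. Its last edge has rank $r$, and later jobs cross only edges of lower rank.

In each case, some edge is crossed for the last time at cost at most $\gamma(g)$, where $g$ is the fact of the job. Lemma 3(a) and (b) give the descent. ∎

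### A.3 Global Analysis

*Proof of Theorem 2.* Let $s$ be consistent with $0<h^+(s)<\infty$, and let $P$ be an optimal relaxed plan. Let $Q$ be its longest prefix of moves from $M$ that are quiet in $s$. If $Q=P$ or the next action is safe, Theorem 1 gives a descent of cost $\beta$.

Otherwise the next action is a move $a\in M$ on some $x$ that is not quiet. Call Serve$(\mathrm{pre}(a))$, reaching $t$, and apply $a$, reaching $t'$. Let $P_t$ be the relaxed plan for $t$ from Lemma 3(a). There are two cases.

*The fact $(x,s(x))$ is not needed.* Then $Q$ has no move on $x$, so $t(x)=s(x)$. Preconditions of $a$ are needed, so $a$ has none on $x$ and acquires nothing. It falsifies no needed fact in $t$. Removing it from $P_t$ gives a relaxed plan for $t'$, and we have a descent of cost $\beta$.

*The move $a$ adds a needed flag fact that is false in $s$.* If $a$ falsifies no needed fact in $t$, remove it as before. Otherwise it takes a transition from a needed value of $x$. The inverse is applicable in $t'$ and restores all needed facts that were lost. Remove $a$ from $P_t$ and put the inverse first. This shows $h^+(t')\le h^+(s)$, at cost at most $\beta$. One more of the $\varphi$ flag facts is now true, and none has been lost.

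If $h^+$ has not decreased, start again from $t'$. This happens at most $\varphi$ times, so $s$ has a descent of cost $(\varphi+1)\beta$.

For the last claim, return to the proof of Theorem 1(b). Direct each eviction of a cargo token towards its goal value, if it has one. No condition mentions a cargo token. So a cargo token with a goal only ever moves towards it. One without a goal is evicted at most once, since it holds nothing afterwards. Thus no cargo token crosses an edge twice.

A token that is not cargo holds no resource. If it owns the first job that crosses an edge, its first edge is crossed for the last time at cost at most $w^-$. Otherwise that job starts with a call of Cross for a cargo token. Either this call costs at most $w^-$, or it begins with an eviction. In the latter case, the first call of Cross in the eviction is for a cargo token, acquires nothing, and costs at most $w^-$. Lemma 3(b) applies in every case. ∎

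For Theorem 3, we recall Hoffmann's notions. A fact is *relevant* if it is a goal or a precondition, and a transition is relevant if its target is. The *support graph* has an arc $(y,x)$, for $y\neq x$, if an operator with a precondition on $y$ has a relevant transition on $x$.

Let $(c,c')$ be a transition of $o$ on $x$. It is *invertible* if some operator has the transition $(c',c)$ and requires, outside $x$, only preconditions of $o$. Its *side effect deletes* are the sources of the transitions of $o$ on other variables. They are:

- *irrelevant* if none is relevant;
- *self-irrelevant* if none is a goal or a precondition of another operator;
- *replaceable* if none is a goal, and each other operator requiring one has a counterpart with the same effect and with precondition in $\mathrm{post}(o)$.

If they are *recoverable* in his sense, then either they are irrelevant, or no side effect is a goal and each context $\psi$ has an operator $b$ with $\mathrm{pre}(b)\subseteq\mathrm{post}(o)$ and $\mathrm{eff}(b)\subseteq\psi$ that adds all facts of $\psi$ required by the goal or by operators other than $o$. The transition has *self-irrelevant deletes* if the self-irrelevance condition holds for its side effect deletes and for $(x,c)$.

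Call a variable *inner* if it has a nonempty path to a goal variable in the support graph. Hoffmann's criterion, that all global dependency graphs are successful, implies the following by his Definitions 3 and 4.

- (H1) No cycle of the support graph contains an inner variable.
- (H2) Each relevant transition of a goal variable has self-irrelevant, replaceable, or recoverable side effect deletes.
- (H3) Each relevant transition of an inner variable has self-irrelevant deletes, or is invertible with irrelevant side effect deletes.

*Proof of Theorem 3.* With $R=\emptyset$, actions are operators and all sets are light. Needed facts are relevant. By induction on the construction of $N$, a variable with a needed value is a goal variable or inner. Consequently, a variable that is not inner is terminal.

Let $a$ be needed and not safe. If all its needed effects were on variables that are not inner, (H2) would give Definition 4(b). So $a$ has a needed effect $(x,c')$ with $x$ inner.

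The transitions of $a$ on $x$ do not all have self-irrelevant deletes, since Definition 4(a) would then hold. By (H3), the side effect deletes of $a$ are irrelevant. Hence $a$ has no precondition on any other variable it affects, and no value of such a variable is needed except possibly the one that $a$ sets. As $a$ is not safe, $\mathrm{del}(a)$ is nonempty, so $x$ has a second needed value. Thus $a$ is a step on the token $x$.

Let $(c,c')$ be a transition of $a$ on $x$ with $(x,c)$ needed. If it had self-irrelevant deletes, $(x,c)$ would be a precondition of $a$. It would then be the only transition of $a$ on $x$, a case just excluded. So it is invertible, by some operator $\bar a$.

The transition $(c',c)$ is relevant. By (H3), its side effect deletes are at least self-irrelevant. They are in fact irrelevant, because each precondition of $\bar a$ outside $x$ is also one of $a$. So $\bar a$ is a step, and $a$ is a move.

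Every arc of $W(M)$ is therefore a support graph arc into an inner variable. By (H1), $W(M)$ is acyclic. ∎

### A.4 Example Constructions

**Example 1.** Let $x,y,z$ be Boolean and initially 0. We can switch $x$ in either direction if $y=0$, and $y$ in either direction if $x=0$. The goal $z=1$ is achieved by an operator requiring $x=y=1$. There are three reachable states, all with $h^+=3$, so the initial state is a local minimum. The wait-for graph has a cycle on $x$ and $y$.

This example contradicts Theorem 2 of Hoffmann (2011) as printed. His Definition 1 omits arcs for preconditions that are true in the current state. His dependency graph for the initial state thus has only the arcs $(x,z)$ and $(y,z)$. It is acyclic, the transitions of $x$ and $y$ are invertible without side effects, and the last operator deletes nothing relevant. So all his hypotheses hold. The omitted preconditions matter because the exit path can falsify them. The statement of his global criterion about local minima is unaffected, by Theorems 2 and 3 above.

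A task with a relaxed plan but no plan has a reachable local minimum, since repeated descents would otherwise reach the goal. We use this twice.

**Example 2.** It is not enough that the dependencies among tokens are acyclic. Let $m_r=K_r=1$. Tokens $x,y$ each move on a line with values $0,1,2$ and start at 0. The value 1 holds $r$. The edge $\{0,1\}$ of $x$ requires $y=0$, and its edge $\{1,2\}$ requires $y=2$. The goal $x=2$ has a relaxed plan. It has no plan, because $y$ cannot pass through 1 while $x$ is there. The wait-for graph has the cycle $y\to r\to y$.

**Example 3.** Lightness cannot be dropped. Let $m_r=K_r=2$, with one unit held by a variable that never changes. Two Boolean tokens start at 0, move without conditions, and hold $r$ at 1. The wait-for graph is acyclic. The goal that both are at 1 has a relaxed plan but no plan.

### A.5 Benchmark Performance Guarantees

We prove Proposition 1. Except for Tyreworld, we use the encodings of Hoffmann (2011, Appendix A.5), with static variables removed. In all cases $\varphi=0$, and every move in $M$ has a precondition on its token.

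**Domains without resources.** Take $R=\emptyset$.

- In Logistics, packages are terminal, so loading and unloading are safe. Vehicles are unconstrained with diameter 1. Hence $\beta\le2$.
- In Miconic-STRIPS, boarding deletes nothing needed, and departing deletes only a fact that no other action requires. Both are safe. The elevator is unconstrained with diameter 1, so $\beta\le2$.
- In Movie, rewinding may delete the goal that the counter is at zero. Its needed effect is on a terminal variable, and resetting the counter is a repair. No other action deletes a needed fact. So $M=\emptyset$ and $\beta\le2$.
- In Simple-TSP, after going from $l$ to $l'$, going from $l'$ to $l''$ is a substitute for going from $l$ to $l''$. All actions are safe, and $\beta=1$.

**Ferry, Gripper, Elevators, and Transport.** Each carrier (ferry, gripper, elevator, or truck) has a variable $r$ counting its free slots. Let $H_r$ consist of the facts that an object is in that carrier. Loading acquires $r$ and unloading releases it. They are mutually inverse, and their condition is the carrier's position. Positions are unconstrained and their transitions are invertible. Let $D$ bound their diameters; outside Transport, $D=1$.

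The order "positions, resources, objects" is topological for $W(M)$. Preconditions and goals are light, and all objects that are tokens are cargo.

No needed loading or unloading action is safe. Its object is not terminal, and the corresponding action at a second location has no substitute. Each remaining term of $\beta$, using the last claim of Theorem 2, is at most $D+1$. So $ed(s)\le D$.

The procedure of Section 6 finds this resource system. Positions are not candidates, since their operators affect no second variable. If an object's transitions form a path, it fails Definition 1(3), because loading at different locations has different conditions. The reverse numbering of a slot counter either fails Definition 1 or gives a larger $H_r$.

**Tyreworld.** We use the following variables.

- The boot is *open* or *closed*.
- The wrench and the pump are each *stowed* or *held*.
- The jack is *stowed* or *out*, and each hub $i$ is *down* or *up*.
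- Each set of nuts is *stowed*, *held*, *loose$_i$*, or *tight$_i$*.
- Each wheel is *stowed*, *held*, or *on$_i$*, and has a Boolean variable saying whether it is inflated.

There are three kinds of Boolean resources.

| Resource | Meaning of value 1 | Held by |
|---|---|---|
| $J$ | the jack is in hand | jack *stowed*; any hub *up* |
| $U_i$ | hub $i$ is unfastened | *loose$_i$*, *tight$_i$* |
| $A_i$ | hub $i$ has no wheel | *on$_i$* |

Apart from inflating, the operators form inverse pairs. Each requires its source value and updates the resources as in Definition 1. Releases omit the precondition on their resource.

| Pair | Condition |
|---|---|
| open and close the boot | none |
| fetch and stow an object | boot open |
| raise and lower hub $i$ | none |
| nuts between *tight$_i$* and *loose$_i$* | wrench held, hub $i$ down |
| nuts between *loose$_i$* and *held* | wrench held, hub $i$ up |
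| wheel between *on$_i$* and *held* | hub $i$ up, $\mathit{free}(U_i)$ |

Initially the jack is stowed and each hub is down, with one wheel and one tight set of nuts. The goal asks for one inflated spare wheel and one tight set of nuts on each hub, for the tools and old wheels to be stowed, and for the boot to be closed.

Inflating an intact wheel requires the pump and an uninflated wheel. It deletes a fact that nothing else requires, so it is safe whenever it is needed. All other needed actions are moves. Preconditions and the goal are light. A topological order of $W(M)$ is

$$\text{boot};\quad\text{wrench, pump};\quad J;\quad\text{jack, hubs};\quad U_i;\quad\text{nuts};\quad A_i;\quad\text{wheels}.$$

There are no arcs within any of these eight layers. Each token moves on a forest of diameter at most 4, at most two of its values hold any one resource, and preconditions have bounded size. So $\beta$ is bounded independently of the number of hubs.

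The procedure of Section 6 again finds the resources. Their reverse numberings fail because the releases have no precondition on the resource. For the same reason, the hub and jack variables fail as resources. No other variable is a candidate. ∎
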